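\documentclass[10pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\sgn}{sgn}

\title{Alternating minimization for dictionary learning:\\
A Corrected Guarantee with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Chatterji and Bartlett on local linear convergence of
alternating minimization for dictionary learning in the matrix infinity norm.
We show that the theorem is false as stated. From its initial radius no
algorithm can guarantee the conclusion, and its algorithm can fail from every
positive radius. We therefore reduce the radius and repair the algorithm. The
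original conclusion then has a short proof, with the original generative model,
sparsity level, rate and sample size, and with no condition on the operator
norm or the overcompleteness. We also analyze a repair that keeps the gradient
step and uses batches of a fixed size.
\end{abstract}

\paragraph{Scope.}
\emph{We do not prove Theorem~3 of \cite{CB} as printed;
Theorem~\ref{thm:false} below refutes it. We prove a corrected statement,
Theorem~\ref{thm:main}, which adds one assumption on the initialization (B2) and
changes the threshold and the dictionary update.}

\section{Introduction}

In dictionary learning we observe independent copies of
\begin{equation}
y=A^*x^*,
\end{equation}
where $A^*\in\mathbb R^{d\times r}$ is a fixed unknown matrix and
$x^*\in\mathbb R^r$ is an unobserved random vector with at most $s$ non-zero
entries. The task is to estimate $A^*$, which may have many more columns than
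rows.

Alternating minimization uses the current dictionary to encode the samples, and
then uses the codes to improve the dictionary. Chatterji and Bartlett \cite{CB}
state that one such procedure shrinks the largest entrywise error by a factor
$7/8$ in each round. They bound the entries of $A^*$, where earlier analyses
bound its operator norm. Their guarantee is the subject of this paper.

\subsection{Related Work}

Local linear convergence in the column-wise Euclidean distance was proved by
Agarwal et al.\ \cite{AAJN} for $s=\mathcal O(d^{1/6})$, and by Arora et al.\
\cite{AGMM} for sparsity within a logarithmic factor of $\sqrt d$. Later results
include \cite{RLH,RS}. We know of no other proof, and no earlier refutation, of
the theorem in \cite{CB}.

Our dictionary updates come from earlier work. Averaging samples according to
the sign of one coefficient is the Overlapping Average procedure of Arora, Ge
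and Moitra \cite{AGM}. The form we use is the update of Schnass's ITKsM
algorithm \cite{Sch}, and the identity \eqref{eq:mean} appears in her analysis.
Our treatment of the gradient step borrows from the Iterative Average procedure
of \cite{AGM} the idea of expressing the new error through a projection onto the
active columns; see also ITKrM in \cite{Sch}.

The sparse estimator is due to Belloni, Rosenbaum and Tsybakov \cite{BRT}. We
analyze it by the cone and coherence argument that Lounici \cite{Lou} used for
the Dantzig selector. Our first counterexample adapts the four-column Hadamard
ambiguity of Awasthi and Vijayaraghavan \cite[Proposition~4.8]{AV}. What we add
is an embedding that satisfies all the assumptions of \cite{CB}.

\subsection{Contributions}

Our main contribution is a corrected theorem with a short proof. The argument in
\cite{CB} follows the errors in the estimated coefficients through a variance
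term and two bias terms of the gradient (their Lemmas~4--6), and again through
its fluctuations (their Theorem~10). We use only the \emph{signs} of the
estimated coefficients. These are exact, so there are no such errors to follow.
A direct analysis of the sparse estimator also removes the need for sensitivity
constants. The only non-elementary tool is Bernstein's inequality for vectors.

Second, we prove that both the hypotheses and the algorithm of \cite{CB} have to
change. Third, we show that for $r\ge64s$ the gradient step can be kept, if the
coefficients are refitted and the columns normalized. In that case
$\mathcal O(r\log r)$ samples per round suffice for bounded coefficients,
whatever the target accuracy.

\subsection{Organization}

Section~\ref{sec:alg} describes the algorithm, Section~\ref{sec:main} gives the
assumptions and results, and Section~\ref{sec:proof} proves the main theorem.
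The appendices treat concentration and the gradient step, the sparse estimator,
and the counterexamples. The whole proof of Theorem~\ref{thm:main} consists of
Section~\ref{sec:proof}, Appendix~\ref{app:sparse} and inequality
\eqref{eq:bern}.

\subsubsection*{Notation}

For a matrix $W$, we write $W_j$ for its $j$th column, $W_S$ for the columns
indexed by $S$, $\|W\|_\infty$ for the largest modulus of an entry, $\|W\|_{op}$
for the operator norm and $W^\dagger$ for the pseudoinverse. The map
$\mathcal N$ rescales every non-zero column to unit Euclidean length. For a
vector $v$, $v_S$ is its restriction to $S$, padded with zeros where needed.
Indicators are written $\I(\cdot)$, $\sgn(0)=0$, and logarithms are natural.

\section{Algorithm}\label{sec:alg}

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1.} \emph{Input:} an estimate $A^{(0)}$, a radius $R^{(0)}>0$
and a number of rounds $T$.

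For $t=1,\dots,T$, put $A=A^{(t-1)}$, $R=R^{(t-1)}$, $n=n^{(t)}$, and draw fresh
samples $y^1,\dots,y^n$.
\begin{enumerate}
\item Compute $w^k=MUS_{\gamma,\lambda,\nu}(y^k,A,R)$ for each $k$.
\item Set $\sigma^k_j=\sgn(w^k_j)\,\I(|w^k_j|>\tau)$ for each $k$ and $j$.
\item Form $A^{(t)}$ by the averaging update \eqref{eq:avg} or the gradient
update \eqref{eq:grad}.
\item Set $R^{(t)}=\frac78R$.
\end{enumerate}
\end{minipage}}
\end{center}
With $M$ an upper bound on $\|x^*\|_\infty$, the parameters of a round are
\[
\gamma=\sqrt s\,R^2+\sqrt{s/d}\,R,\qquad \lambda=\sqrt s,\qquad \nu=1,\qquad
\tau=9Ms\sqrt d\,R.
\]
The gradient update also uses a step size $3r/(4s)<\eta<r/s$. The choices of
$\gamma$ and $\eta$ are those of \cite{CB}.

\subsection{Sparse Regression Estimator}\label{sec:mus}

As in \cite{CB}, $MUS_{\gamma,\lambda,\nu}(y,A,R)$ is the $\theta$-component of
a solution of
\begin{equation}\label{eq:mus}
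\min_{\theta,q,u}\Big\{\|\theta\|_1+\lambda q+\nu u\ :\
\tfrac1d\|A^\top(y-A\theta)\|_\infty\le\gamma q+R^2u,\ \
\|\theta\|_2\le q,\ \ \|\theta\|_\infty\le u\Big\}.
\end{equation}
We need one property of this estimator. It refers to the assumptions listed in
Section~\ref{sec:ass} and is proved in Appendix~\ref{app:sparse}.

\begin{lemma}\label{lem:sign}
Assume (A1), (A2) and (C2). Let $y=A^*x^*$, where $x^*$ is $s$-sparse and its
non-zero entries have moduli in $[m,M]$. If
\[
\max_j\|A_j-A_j^*\|_2\le\sqrt d\,R\le\frac{m}{32Ms},
\]
then steps 1 and 2 of Algorithm~1 give $\|w-x^*\|_\infty\le\tau$ and
$\sigma=\sgn(x^*)$.
\end{lemma}

The error bound and threshold in \cite{CB} are $16RM(R(s+1)+s/\sqrt d)$, whose
linear term is smaller than ours by a factor of order $d$. That bound rests on
their condition (D3), which requires in particular that
$\frac1d\|A^{*\top}A^*\Delta\|_\infty\ge\frac14\|\Delta\|_\infty$ for every
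$s$-sparse $\Delta$. But the columns of $A^*$ have length one, so for
$\Delta=e_1$ the left side equals $1/d$. Thus (D3) fails whenever $d>4$, however
incoherent $A^*$ is.

\subsection{Update for the dictionary}

The \emph{averaging update} is
\begin{equation}\label{eq:avg}
A^{(t)}=\mathcal N\Big(\sum_{k=1}^n y^k(\sigma^k)^\top\Big).
\end{equation}
It minimizes $-\sum_k\langle y^k,B\sigma^k\rangle$ over matrices $B$ with unit
columns.

For the \emph{gradient update}, put $\bar A=\mathcal N(A)$. Let $x^k$ minimize
$\|y^k-\bar Ax\|_2$ among vectors $x$ that vanish outside the support of
$\sigma^k$, and set
\begin{equation}\label{eq:grad}
A^{(t)}=\mathcal N\Big(\bar A-\frac\eta n\sum_{k=1}^n(\bar Ax^k-y^k)(x^k)^\top\Big).
\end{equation}
The \emph{original algorithm} of \cite{CB} neither refits nor normalizes. It
takes $x^k_j=w^k_j\,\I(|w^k_j|>\tau)$ and
$A^{(t)}=A-\frac\eta n\sum_k(Ax^k-y^k)(x^k)^\top$.

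\section{Main Results and Assumptions}\label{sec:main}

\subsection{Assumptions}\label{sec:ass}

Every assumption except (B2) is taken from \cite{CB}, with the same label.
Throughout,
\[
C_b=\frac1{2000M^2},\qquad \beta=\frac{C_b}{s},\qquad p=\frac sr,\qquad
S=\operatorname{supp}(x^*).
\]

\subsubsection*{Assumptions on $A^*$}
\begin{itemize}
\item[(A1)] \textbf{Incoherence:}
$|\langle A_j^*,A_k^*\rangle|\le\mu/\sqrt d$ for $j\ne k$.
\item[(A2)] \textbf{Normalized columns:} $\|A_j^*\|_2=1$ for all $j$.
\item[(A3)] \textbf{Bounded max-norm:} $\|A^*\|_\infty\le\beta$.
\item[(A4)] \textbf{Separation:} $\|A_j^*\|_\infty>3\beta/4$ for all $j$, and
$\|A_j^*\pm A_k^*\|_\infty\ge3\beta/2$ for $j\ne k$.
\end{itemize}

\subsubsection*{Assumptions on the initial estimate}
\begin{itemize}
\item[(B1)] $\|A^{(0)}-A^*\|_\infty\le R^{(0)}\le\beta/2$.
\item[(B2)] \textbf{(New.)} $R^{(0)}\le m/(32Ms\sqrt d)$.
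\end{itemize}

\subsubsection*{Assumptions on $x^*$}
\begin{itemize}
\item[(C1)] \textbf{Conditional independence:} given $S$, the entries $x_j^*$,
$j\in S$, are independent copies of one random variable $X$.
\item[(C2)] \textbf{Sparsity level:} $2\le s\le\min(C_b\sqrt d,\,C\sqrt d/\mu)$
for an absolute constant $C>0$.
\item[(C3)] \textbf{Boundedness:} $m\le|X|\le M$, where $M>1$ and
$m\ge32R^{(0)}M\big(R^{(0)}(s+1)+s/\sqrt d\big)$.
\item[(C4)] \textbf{Probability of support:} $\mathbb P(j\in S)=p$, and
$\mathbb P(j,k\in S)=\frac{s(s-1)}{r(r-1)}$ for $j\ne k$.
\item[(C5)] \textbf{Mean and variance:} $\E X=0$ and $\E X^2=1$.
\end{itemize}

Assumption (B2) is what the linear term of the lower bound on $m$ in (C3)
requires once the missing factor $d$ is restored. Our positive results take
$C=1/64$, and our counterexamples work for every $C>0$. In \cite{CB}, $C$ is
described as a constant for which (D3) holds. If this is read as making (D3) a
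hypothesis, their theorem is true but vacuous, by Section~\ref{sec:mus}, since
(C2) forces $d>4$.

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:ass}, let $0<\delta<1$ and run
Algorithm~1 with the averaging update and
\[
n^{(t)}\ge\frac{r}{s\,(R^{(t-1)})^2}\log\frac{4dr}{\delta}.
\]
Then, with probability at least $1-T\delta$,
\begin{equation}\label{eq:goal}
\|A^{(T)}-A^*\|_\infty\le\Big(\frac78\Big)^TR^{(0)}.
\end{equation}
\end{theorem}

Theorem~3 of \cite{CB} asserts \eqref{eq:goal}, with the same probability and
the same order of sample size, for the original algorithm and without (B2). The
next result, proved in Appendix~\ref{app:lower}, shows that this cannot be
rescued by changing only the algorithm or only the radius.

\begin{theorem}\label{thm:false}
There are instances satisfying (A1)--(A4), (B1) and (C1)--(C5) with the
following properties.
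\begin{itemize}
\item[(a)] For every sufficiently large $d$, there are two instances with $r=4$,
$s=2$, $m=1$, $M=2$, a common $A^{(0)}$ and a common $R^{(0)}\le1/\sqrt d$, such
that every estimator $\hat A$, using any number of samples, has
$\mathbb P(\|\hat A-A^*\|_\infty\ge R^{(0)})\ge1/2$ on one of them.
\item[(b)] For infinitely many $d$, with $r=d$ and $s=C_b\sqrt d$, and for every
$R^{(0)}\in(0,\beta/2]$, there is an instance on which the original algorithm
has $\|A^{(1)}-A^*\|_\infty\ge R^{(0)}$ with probability one. This holds for
every sample size and all positive $\gamma,\lambda,\nu,\tau,\eta$.
\end{itemize}
\end{theorem}

By part (a), the factor $1/\sqrt d$ in (B2) cannot be improved in general. Our
last result, proved in Appendix~\ref{app:grad}, keeps the gradient step.

\begin{theorem}\label{thm:grad}
Under the assumptions of Section~\ref{sec:ass}, suppose that $r\ge64s$, which is
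automatic if $r\ge d$. Let $0<\delta<1$ and run Algorithm~1 with the gradient
update and $n^{(t)}\ge600M^2r\log(2r/\delta)$. Then, with probability at least
$1-T\delta$,
\[
\max_j\|A_j^{(T)}-A_j^*\|_2\le\Big(\frac23\Big)^T\sqrt d\,R^{(0)}.
\]
In particular, \eqref{eq:goal} holds when $T\ge2\log d$.
\end{theorem}

By (B1), this batch size is smaller than the one in Theorem~\ref{thm:main}.

\section{Proof of Convergence}\label{sec:proof}

With the correct signs, the update \eqref{eq:avg} normalizes an unbiased
estimate of each column. We control this estimate entrywise, and also in
Euclidean length so that the normalization does no harm.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider round $t$, condition on the earlier rounds, and suppose that
$\|A-A^*\|_\infty\le R$. By induction and a union bound, it suffices to show
that $\|A^{(t)}-A^*\|_\infty\le7R/8$ with probability at least $1-\delta$.

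\emph{Step 1: the mean.} The columns of $A-A^*$ have length at most
$\sqrt d\,R$. By (B2) and Lemma~\ref{lem:sign}, every $\sigma^k$ is the true
sign vector. Let $\alpha=\E|X|\ge\E X^2/M=1/M$, fix $j$, and put
$\xi=\sgn(x_j^*)\,y/(p\alpha)$. By (C1) and (C5), $\E[x_l^*\sgn(x_j^*)]=0$ for
$l\ne j$, while $\E|x_j^*|=p\alpha$. Hence
\begin{equation}\label{eq:mean}
\E\xi=A_j^*.
\end{equation}
The new column $A_j^{(t)}$ is the normalization of the average $B$ of $n$
independent copies of $\xi$.

\emph{Step 2: the deviation.} By (A3) and (A2), both $|y_i|$ and $\beta\|y\|_2$
are at most $\beta\|x^*\|_1\le C_bM\le\alpha/16$. So each of the $d+1$ variables
$\xi_1,\dots,\xi_d$ and $\beta\xi$ has norm at most $\I(j\in S)/(16p)$. Apply
Bernstein's inequality \eqref{eq:bern} to each of them with $b=1/(16p)$,
$v=1/(256p)$ and $\rho=R/8$. Since $2v+2b\rho\le1/(64p)$, we obtain
\begin{equation}\label{eq:dev}
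\|B-A_j^*\|_\infty\le R/8\qquad\text{and}\qquad\beta\|B-A_j^*\|_2\le R/8,
\end{equation}
except with probability $2(d+1)e^{-npR^2}\le\delta/r$.

\emph{Step 3: normalization.} By \eqref{eq:dev} and (B1),
$\big|\|B\|_2-1\big|\le R/(8\beta)\le1/16$. Using (A3),
\[
\Big\|\frac{B}{\|B\|_2}-A_j^*\Big\|_\infty
\le\frac{\|B-A_j^*\|_\infty+\beta\,\big|\|B\|_2-1\big|}{\|B\|_2}
\le\frac{16}{15}\cdot\frac R4<\frac78R.
\]
A union bound over the $r$ columns finishes the round.
\end{proof}

\begin{remark}\label{rem:radius}
Assumption (B2) served only to find the signs, and it can be relaxed when $m/M$
is not small. As in \cite{AGMM,Sch}, use plain thresholding: take $w=A^\top y$
and $\tau=m/2$. Given $S$, we have $w_j-x_j^*=\langle a,x_S^*\rangle$ with
$a_l=\langle A_j,A_l^*\rangle-\I(l=j)$. Since $\|A_S^*\|_{op}\le2$ by
Gershgorin's theorem, $\|a\|_2\le\mu\sqrt{s/d}+2\sqrt d\,R$. Hoeffding's
inequality bounds the probability that $|w_j-x_j^*|\ge m/2$ by
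$2\exp(-m^2/(8M^2\|a\|_2^2))$. So for this variant \eqref{eq:goal} holds without
(B2), with probability at least $1-2T\delta$, if in every round
\[
\mu\sqrt{s/d}+2\sqrt d\,R\le\frac{m}{M\sqrt{8\log(2nr/\delta)}}.
\]
Suppose that $s$ is of order $\sqrt d$, that $\mu,M,1/m$ are bounded, and that
$n,r,1/\delta$ are polynomial in $d$. For large $d$ the condition then allows
the original radius $\beta/2$ up to a factor $\mathcal O(\sqrt{\log d})$.
\end{remark}

\section{Conclusion}

The entrywise guarantee proposed in \cite{CB} holds after a correction, and its
sample size is large enough that signed averaging attains it. Under that update
the current dictionary is used only to find the signs. Under the gradient update
the sampling noise also shrinks with the current error, which is why a fixed
batch size suffices. We have not determined the best dependence of the radius on
$s$ and $m/M$. Also, the example in Theorem~\ref{thm:false}(a) is undercomplete,
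so it leaves open whether some other algorithm succeeds from the radius
$\beta/2$ when $r\ge d$.

\appendix

\section{Additional details for the proofs of convergence}

\subsection{Concentration Theorem}

Let $\bar\xi$ be the average of $n$ independent copies of a random vector $\xi$
in a Euclidean space. If $\|\xi\|_2\le b$ almost surely and
$\E\|\xi\|_2^2\le v$, then for every $\rho>0$,
\begin{equation}\label{eq:bern}
\mathbb P\big(\|\bar\xi-\E\xi\|_2\ge\rho\big)
\le2\exp\Big(-\frac{n\rho^2}{2v+2b\rho}\Big).
\end{equation}
This is the Bernstein form of \cite[Theorem~3.4]{Pin}. To obtain it, apply that
theorem to the centered vectors, whose norms are at most $2b$, and use
$(1+z)\log(1+z)-z\ge z^2/(2+z)$ for $z\ge0$.

\subsection{Gradient Update: Proof of Theorem~\ref{thm:grad}}\label{app:grad}

\begin{proof}
For a unit vector $a$ and $B\ne0$ we have
$\|B-a\|_2^2=(\|B\|_2-1)^2+\|B\|_2\,\|\mathcal N(B)-a\|_2^2$. Hence
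normalization multiplies a column error of at most $1/60$ by at most $1.01$.

Put $\epsilon_t=(2/3)^t\sqrt d\,R^{(0)}$. Condition on the first $t-1$ rounds
and suppose that the column errors of $A^{(t-1)}$ are at most $\epsilon_{t-1}$.
Since $\epsilon_{t-1}\le\sqrt d\,R^{(t-1)}$, Lemma~\ref{lem:sign} shows that
round $t$ finds every support. In this proof write $A=\mathcal N(A^{(t-1)})$ and
$W=A-A^*$. By (B2), the columns of $W$ have length at most
$\epsilon:=1.01\,\epsilon_{t-1}\le1/(30s)$.

\emph{Step 1: the residual.} By Gershgorin's theorem, the eigenvalues of
$A_S^{*\top}A_S^*$ are at least $63/64$, and
$p\|A^*\|_{op}^2\le p+s\mu/\sqrt d\le1/32$. Both $\|W_S\|_{op}$ and
$\sqrt p\,\|W\|_{op}$ are at most $\sqrt s\,\epsilon\le1/40$. Therefore
\[
\|A_S^\dagger\|_{op}\le\tfrac{10}9,\qquad \sqrt p\,\|A\|_{op}\le0.21.
\]
Let $P_S=(A_S^\dagger)^\top A_S^\top$ be the orthogonal projection onto the
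range of $A_S$. The least squares code $x$ satisfies
\[
x_S-x_S^*=-A_S^\dagger Wx^*,\qquad Ax-y=(I-P_S)Wx^*.
\]
Also $\|Wx^*\|_2\le sM\epsilon$, so $\|x\|_\infty\le2M$, and
$\E[\|Wx^*\|_2^2\mid S]=\sum_{l\in S}\|W_l\|_2^2\le s\epsilon^2$.

\emph{Step 2: the mean.} Fix $j$, let $g=(Ax-y)x_j$, and let $\E_j$ denote
expectation given $j\in S$. Then $\E g=p\,\E_jg$. For $l\ne j$, (C4) gives
$\mathbb P(l\in S\mid j\in S)\le p$. Since $A_j$ and $A_j^*$ are unit vectors,
$\langle A_j,W_j\rangle=\|W_j\|_2^2/2$. Thus
\[
\E_j\|A_S^\top W_j\|_2^2\le\epsilon^4/4+p\|A^\top W_j\|_2^2\le(0.22\,\epsilon)^2.
\]
When $j\in S$ we have $\E[x^*x_j^*\mid S]=e_j$, and so
\[
\E_jg-W_j=-\E_j[P_SW_j]+\E_j\big[(I-P_S)Wx^*\,(x_j-x_j^*)\big].
\]
The right side has length at most
$\frac{10}9(0.22\,\epsilon+s\epsilon^2)\le\epsilon/3$. As $3/4<\eta p<1$,
\[
\|W_j-\eta\,\E g\|_2\le(1-\eta p)\epsilon+\eta p\,\epsilon/3\le\epsilon/2.
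\]

\emph{Step 3: the deviation.} By Step 1, $\|\eta g\|_2\le2rM^2\epsilon$ and
$\E\|\eta g\|_2^2\le4rM^2\epsilon^2$. By \eqref{eq:bern}, the sample average of
$\eta g$ is within $\epsilon/8$ of its mean, except with probability
$2\exp(-n/(544rM^2))\le\delta/r$. So with probability at least $1-\delta$, every
column of $A^{(t)}$ has error at most $1.01\cdot\frac58\epsilon\le\epsilon_t$.
Induction gives the first claim. The second follows because
$(21/16)^T\ge\sqrt d$ for $T\ge2\log d$.
\end{proof}

\section{Analysis of the Sparse Estimator}\label{app:sparse}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
Put $W=A-A^*$, $h=w-x^*$, $\epsilon=\sqrt d\,R\le1/(32s)$ and
$\kappa=\epsilon+\epsilon^2$. The first constraint in \eqref{eq:mus} reads
\[
\|A^\top(y-A\theta)\|_\infty\le\kappa\sqrt s\,q+\epsilon^2u.
\]
Let $F(\theta)=\|\theta\|_1+\sqrt s\|\theta\|_2+\|\theta\|_\infty$. This is a
norm, and $F(\theta)\le3s\|\theta\|_\infty$ when $\theta$ is $s$-sparse.

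\emph{Step 1.} By Cauchy--Schwarz, $\|A^\top W\|_\infty\le\kappa$. Hence
$\|A^\top(y-Ax^*)\|_\infty\le\kappa\sqrt s\|x^*\|_2\le\kappa sM$, and
$(x^*,\|x^*\|_2,\|x^*\|_\infty)$ is feasible. An optimal triple $(w,q,u)$
therefore satisfies
\[
F(w)\le\|w\|_1+\sqrt s\,q+u\le F(x^*)\le3sM.
\]
Its constraint gives $\|A^\top(y-Aw)\|_\infty\le3\kappa sM$, so
$\|A^\top Ah\|_\infty\le4\kappa sM$. Moreover,
\[
F(x^*)\ge F(w)\ge F(w_S)+\|h_{S^c}\|_1\ge F(x^*)-F(h_S)+\|h_{S^c}\|_1,
\]
so $\|h\|_1\le\|h_S\|_1+F(h_S)\le4s\|h\|_\infty$.

\emph{Step 2.} By (A1), (A2) and (C2),
$\|A^\top A-I\|_\infty\le\mu/\sqrt d+3\epsilon\le1/(8s)$. Thus
\[
\|h\|_\infty\le\|A^\top Ah\|_\infty+\frac{\|h\|_1}{8s}
\le4\kappa sM+\tfrac12\|h\|_\infty,
\]
and $\|h\|_\infty\le8\kappa sM\le9sM\epsilon=\tau$. Since
$m\ge32sM\epsilon>2\tau$, thresholding keeps exactly the coordinates in $S$,
with their correct signs.
\end{proof}

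\section{Lower Bounds: Proof of Theorem~\ref{thm:false}}\label{app:lower}

In both examples $S$ is a uniformly random set of size $s$, $X$ is uniform on
$\{-1,1\}$, and $m=1$. So (C1), (C4) and (C5) hold. The dictionaries have
orthonormal columns. So (A2) holds, (A1) holds for every $\mu>0$, and we may
take $\mu$ small enough that $s\le C\sqrt d/\mu$.

\begin{proof}[Proof of part (a)]
With $s=M=2$ we have $C_b=1/8000$ and $\beta=1/16000$. Let $K=8000^2$, so that
$K\beta^2=1/4$, and let $d\ge7K$. The first $3K$ rows of
$A^{(0)}\in\mathbb R^{d\times4}$ consist of $K$ copies of each of
\[
\beta(1,1,-1,-1),\qquad\beta(1,-1,1,-1),\qquad\beta(1,-1,-1,1),
\]
and its other rows are zero. Its columns sum to zero, have squared length $3/4$,
and have pairwise inner products $-1/4$. Put
\[
R^{(0)}=\frac1{2\sqrt{d-3K}}\le\min\Big(\frac\beta2,\frac1{\sqrt d}\Big).
\]
Let $z$ equal $0$ in the first $3K$ coordinates and $R^{(0)}$ in the others, so
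that $\|z\|_2^2=1/4$. Define two dictionaries by $A_j^\pm=A_j^{(0)}\pm z$.

Both have orthonormal columns and satisfy (A3) and (B1). Any two distinct
columns agree in some of the first $3K$ rows and are opposite in others, which
gives (A4). Assumption (C2) holds because $C_b\sqrt d\ge\sqrt7$. The lower bound
on $m$ in (C3) is at most $320/d<1$.

Under $A^+$ a sample is uniform on the $24$ vectors $\pm A_i^+\pm A_j^+$, $i<j$,
and likewise under $A^-$. If $\{i,j,k,l\}=\{1,2,3,4\}$, then
\[
A_i^+-A_j^+=A_i^--A_j^-,\qquad A_i^++A_j^+=-(A_k^-+A_l^-).
\]
So the two sample distributions coincide, and $\hat A$ has the same law in both
instances. Since $\|A^+-A^-\|_\infty=2R^{(0)}$, the two events
$\|\hat A-A^\pm\|_\infty<R^{(0)}$ are disjoint, and one of them has probability
at most $1/2$. Allowing signed permutations of the columns does not help,
because every non-trivial one creates a difference of $2\beta$ in the first $3K$
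rows.
\end{proof}

\begin{proof}[Proof of part (b)]
Take $M^2=1.024$, so that $C_b=2^{-11}$. Let $s\ge2$ be a power of two and let
$r=d=2^{22}s^2$. Then $s=C_b\sqrt d$ and $\beta=1/\sqrt d$. Let $A^*=H/\sqrt d$,
where $H$ is a Sylvester--Hadamard matrix. All its entries are $\pm\beta$ and
its columns are orthogonal, so (A3) and (A4) hold. For $R^{(0)}\le\beta/2$, the
lower bound on $m$ in (C3) is at most $16MC_b^2<1$. Start from
\[
A^{(0)}=cA^*,\qquad c=1+\sqrt d\,R^{(0)},
\]
which satisfies (B1).

Let $(w,q,u)$ solve \eqref{eq:mus}. For these values of $q$ and $u$, the first
constraint has the form $\|x^*-c\theta\|_\infty\le\ell$ with $\ell\ge0$. The
entries of $x^*$ lie in $\{0,\pm1\}$. So the vector $\max(1-\ell,0)\,x^*/c$
takes, in each coordinate, the unique admissible value of least modulus. It is
therefore feasible with the same $q$ and $u$, and by optimality it equals $w$.
After thresholding, the code of the $k$th sample $y^k=A^*x^{k*}$ is thus
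$x^k=b_kx^{k*}$ with $0\le b_k\le1/c$. The gradient step gives
\[
\langle A_j^*,A_j^{(1)}\rangle
=c+\frac\eta n\sum_{k=1}^n b_k(1-cb_k)(x_j^{k*})^2\ge c.
\]
Since $\|A_j^*\|_1=\sqrt d$, we conclude that
\[
\sqrt d\,\|A_j^{(1)}-A_j^*\|_\infty
\ge\langle A_j^*,A_j^{(1)}-A_j^*\rangle\ge c-1=\sqrt d\,R^{(0)}.\qedhere
\]
\end{proof}

\end{document}
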